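**Method**

Claude

*Autonomous unpublished manuscript*

# De novo discovery of overlapping driver pathways in polynomial time under bounded dependence

Driver pathways in cancer are commonly sought as sets of genes whose mutations have high coverage and high exclusivity. Maximizing the Dendrix weight, which combines these two properties, is NP-hard, and existing efficient guarantees rely on specific models of mutation. We replace such models by one assumption: patients are drawn independently from a population in which every set of genes has total correlation at most τ per expected mutation. This allows many overlapping pathways, hidden subtypes, and unknown mutation rates. For fixed τ and ε, we find a set of k genes whose weight per patient is within ε of the maximum, provided that the maximum is nonnegative. The running time is polynomial, with an exponent independent of k, and the number of patients is polynomial in k and logarithmic in the number of genes. Under the same assumption we compute a polynomial-size list that approximates all sets of nearly perfect weight, however they overlap. Under a stronger bound on co-occurrence, the list contains every perfectly exclusive and covering set exactly. The exponent of the running time is exponential in τ, and we prove that this is necessary under the randomized Gap Exponential Time Hypothesis. The results are theoretical, and the exponents are too large for direct use.

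[Complete proofs are given in the Supplemental Material at the end of this article.]

Different tumors of the same type often perturb a cellular pathway through different genes. A pathway can therefore be mutated in nearly all patients while each of its genes is mutated in few. Vandin et al. (2012a) proposed to find such pathways from mutation data alone, by searching for sets of genes in which most patients have exactly one mutation. Their premise was that coverage and exclusivity cut the roughly $n^k$ sets of $k$ genes out of $n$ down to a manageable number. They introduced a weight for this pattern, proved that maximizing it is NP-hard, and gave two algorithms, together called Dendrix. The greedy algorithm is guaranteed to succeed when all genes outside a single pathway mutate independently and the weight of the pathway is evenly distributed. The Markov chain is guaranteed to mix rapidly when its preference for high weight is sufficiently weak. They left open the identification of pathways that share genes.

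Later work added integer programs and searches for several sets at once, without polynomial bounds on the running time (Zhao et al. 2012; Leiserson et al. 2013). Other studies analyzed particular generative models and the number of patients needed (Vandin et al. 2012b, 2016). It also became clear that genes do not mutate independently, even in the absence of selection, because tumors differ in their mutation rates (Canisius et al. 2016; Leiserson et al. 2016). The original premise thus remains to be explained for populations with many pathways and an unknown background.

General results on covering problems do not explain it. Maximum coverage is hard to approximate beyond a factor of $1-1/e$ (Feige 1998), even in time $n^{o(k)}$ (Manurangsi 2020). An approximation scheme is known for bounded VC dimension, but it is not polynomial in $k$ (Badanidiyuru et al. 2012). Sampling methods for dense problems (Arora et al. 1999; Barman 2018) guess about $\log n$ members of the solution, which takes time $n^{O(\log n)}$ when $k$ is much smaller than $n$. For the densest $k$-subgraph problem this cost is essentially necessary under the Exponential Time Hypothesis (Braverman et al. 2017).

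We show that the premise holds whenever the dependence among genes, measured by entropy, is bounded per mutation. In this case the weight has a polynomial-time additive approximation scheme, and the sets of nearly perfect weight lie close to polynomially many sets, which we can list. To our knowledge, these are the first polynomial-time guarantees of arbitrary accuracy that assume no model for either the pathways or the passenger mutations.

## Results

Let $G=\{1,\dots,n\}$ be the genes, with $n\ge2$. A patient is represented by the set $A\subseteq G$ of mutated genes, drawn from an unknown distribution $\mu$. The rows $A_1,\dots,A_m$ of the mutation matrix are independent draws from $\mu$. Let $f_g=\Pr[g\in A]$, which we assume is positive, and let $f(M)=\sum_{g\in M}f_g$. The weight per patient of a set $M$ is

$$w(M)=2\Pr[A\cap M\neq\emptyset]-f(M)=1-\mathbb E\,\big|\,|A\cap M|-1\,\big|.$$

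This is the expectation of $W(M)/m$, where $W$ is the Dendrix weight. We call $M$ a *perfect pathway* if $w(M)=1$, that is, if every patient has exactly one mutation in $M$. We measure the distance between two sets by $f(M\triangle M')$, the expected number of mutations in genes that belong to only one of them. We study two problems.

**Approximate Maximum Weight Problem:** Given the mutation matrix, $k$, and $\varepsilon>0$, find $k$ genes whose weight $w$ is within $\varepsilon$ of the maximum over all sets of $k$ genes.

**Pathway Listing Problem:** Given the mutation matrix and $k$, find a short list of sets such that every set of at most $k$ genes with high weight is close to a member of the list.

### Dependence per mutation

Let $H$ denote entropy in nats. The total correlation of a set $T$ of genes (Watanabe 1960) is

$$C(T)=\sum_{g\in T}H(A\cap\{g\})-H(A\cap T).$$

We define the *dependence per mutation* of the population as

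$$\tau(\mu)=\max_{T\neq\emptyset}\ C(T)/f(T).$$

Independent genes have $\tau(\mu)=0$. Exclusivity contributes little: a perfect pathway by itself has at most one nat per mutation, regardless of its size and its gene frequencies.

Large values require strong co-occurrence. For $L\ge1$, say that $\mu$ is *$L$-spread* if

$$\Pr[S\subseteq A]\le\prod_{g\in S}(Lf_g)\qquad\text{for all }S\subseteq G.$$

This is a form of the spread condition of Talagrand (2010), and it implies $\tau(\mu)\le1+\ln L$. For example, suppose that each of any number of overlapping pathways independently picks one gene, and that passengers mutate independently at arbitrary rates. If each gene is hit at most once in expectation, then $\mu$ is 2-spread. Proposition 1 in Methods also covers hits that depend on earlier hits, as needed for exclusivity in overlapping pathways. It further covers hidden subtypes and patient-specific rates, at a cost determined by how strongly they change the frequency of each gene.

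### An approximation scheme for the weight

Suppose that $\tau(\mu)\le\tau$, where $\tau\ge1$, and that the maximum weight is nonnegative. We solve the Approximate Maximum Weight Problem, with probability $1-\delta$, from $m\ge(2k)^{\kappa}\ln(n/\delta)$ patients in time $(mn)^\kappa$, where $\kappa=e^{O(\tau/\varepsilon)}$ (Theorem 2). The algorithm needs no information about $\mu$ other than the bound $\tau$.

The algorithm solves a semidefinite relaxation (Lasserre 2001), conditions the solution on a few "seed" genes, and rounds the result. This outline is due to Barak et al. (2011), Guruswami and Sinop (2011), and Raghavendra and Tan (2012). Conditioning on sampled coordinates of the solution appears in Barak et al. (2014). The usual entropy analysis would need a number of seeds proportional to $\log n$, since naming one gene takes $\log n$ bits.

Our contribution is to show that a constant number of seeds suffices. The proof has two steps.

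1. Bounded dependence gives a random order of the genes in which, after a small fraction of the mutations is deleted, no gene becomes much more likely to be mutated given the genes before it.
2. We read the patient's mutations forward in this order and the seeds backward. The error from rounding is then controlled by martingales whose variance depends on neither $n$ nor $k$.

The order is used only in the analysis and is never computed.

### Overlapping pathways

With the same resources, we compute a list of at most $n^\kappa$ sets such that *every* set $M$ of at most $k$ genes has a listed set $M'$ with

$$f(M\triangle M')\le 2\,(1-w(M))+\varepsilon$$

(Theorem 3). For a pathway with $f(M)\approx1$, this is informative once the weight exceeds $1/2$, and the factor 2 cannot be lowered. The number of pathways need not be known, and a pathway need not have any gene of its own. This answers the question of Vandin et al. (2012a) on overlapping sets for populations of bounded dependence.

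For $L$-spread populations we obtain exact recovery, given enough patients to observe each gene mutated $O_L(\log n)$ times (Corollary 1). In particular, an $L$-spread population has only $n^{O_L(1)}$ perfect pathways, counting all sizes together.

Some assumption is needed for such a count. Divide the patients into $k/2$ groups, and split each group in half in two different ways, with one gene for each half. These $2k$ genes form $2^{k/2}$ perfect pathways.

### The cost of dependence

Under the randomized Gap Exponential Time Hypothesis (Gap-ETH), no algorithm achieves a fixed error $\varepsilon<2/e$ in time $n^{o(e^\tau)}$, even when a perfect pathway exists (Theorem 1). Thus, at any such accuracy, the best possible exponent of the running time grows exponentially with $\tau$.

## Discussion

The hardness of approximating the Dendrix weight comes from strong co-occurrence of mutations. When the dependence per mutation is bounded, the size of the pathways, their number, and their overlaps do not prevent approximate discovery in polynomial time. This gives a precise sense in which coverage and exclusivity reduce the number of gene sets to consider.

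The results have several limitations. First, the exponents are very large, and we report no experiments. Second, $\tau(\mu)$ is a property of the population, and we do not estimate it. The relaxation does supply, on any matrix, an upper bound on all nonnegative values of $W(M)/m$, so its output can be checked without knowing $\tau(\mu)$. Third, two genes of frequency $f$ that are always mutated together force $\tau(\mu)\ge\frac12\ln(1/f)$. Rare copy-number aberrations recorded in several nearly identical columns therefore make $\tau(\mu)$ large. The Gene Independence Model of Vandin et al. (2012a) permits such dependence inside its one pathway, so neither assumption contains the other.

Two problems remain open. One is to treat copy-number aberrations directly, using the fact that they are intervals of the genome. The other is to determine whether the exponent must be exponential in $1/\varepsilon$.

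## Methods

### Complexity of the problem

Randomized Gap-ETH states that, for some $c>0$, no randomized subexponential-time algorithm distinguishes satisfiable 3-CNF formulas from those in which at most a fraction $1-c$ of the clauses can be satisfied.

**Theorem 1.** *Assume randomized Gap-ETH. Fix $0<\varepsilon<2/e$ and any function $T$. Consider algorithms that are given $k$, $\tau$, and independent samples from a distribution $\mu$ that satisfies $\tau(\mu)\le\tau$ and has a perfect pathway of $k$ genes. No such algorithm runs in time $T(k)\,n^{o(e^\tau)}$ and, for all these inputs, returns $k$ genes of weight at least $1-\varepsilon$ with probability at least $2/3$.*

For the proof, see Supplemental Material A.

### Populations of bounded dependence

Let $\theta$ be any hidden variable of a patient, such as a subtype or a vector of mutation rates. Let $f_g(\theta)=\Pr[g\in A\mid\theta]$ and $\phi_g=f_g(\theta)/f_g$.

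**Proposition 1.** *(a) If $\Pr[S\subseteq A\mid\theta]\le\prod_{g\in S}(Lf_g(\theta))$ for all $S$ and $\theta$, then*

$$\tau(\mu)\le1+\ln L+\max_g\mathbb E[\phi_g\ln\phi_g].$$

*(b) Suppose that, given $\theta$, the set $A$ is contained in the set of genes picked in a finite sequence of steps. Suppose that step $j$ picks at most one gene, and picks $g$ with probability at most $a_{jg}(\theta)$ whatever happened earlier. If $\sum_ja_{jg}(\theta)\le Lf_g(\theta)$ for all $g$ and $\theta$, then the hypothesis of (a) holds.*

For the proof, see Supplemental Material B.

### A semidefinite algorithm

Given $\tau\ge1$ and $0<\varepsilon<1$, set

$$\eta=\frac{\varepsilon}{100},\quad B=e^{1+\tau/\eta},\quad \Lambda=3B,\quad \ell=\lceil100\Lambda\rceil,\quad s=\lceil(40\Lambda/\eta)^2\rceil,\quad d=s+4\ell+3.$$

Then $d=e^{O(\tau/\varepsilon)}$, and both $2^{-\ell}$ and $6/\ell$ are at most $\eta$. Let $\hat f_g$ be the observed frequency of $g$, and let $p_g=(\hat f_g+\eta/k)/3$.

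We introduce a variable $v_g$ for the membership of $g$ in the unknown set. Polynomials are reduced by $v_g^2=v_g$, and we write $v^S=\prod_{g\in S}v_g$. Define

$$t_g=p_gv_g\quad(g\in G),\qquad t_0=1-\sum_{g\in G}t_g.$$

For a sequence $x$ of elements of $\{0\}\cup G$, let $t_x=\prod_jt_{x_j}$. If $v$ is the indicator $\mathbf 1_M$ of a set with $\sum_{g\in M}p_g\le1$, then $t_x$ is the probability of obtaining $x$ by independent draws from $M$, with 0 denoting a blank draw.

The relaxation has two kinds of unknowns. The first is a linear functional $\tilde E$ on polynomials of degree at most $d+1$. The second is a number $y_{i,S}\in[0,1]$ for each patient $i$ and each nonempty $S\subseteq A_i$ with $|S|\le\ell$. The constraints are as follows.

- **(R1)** $\tilde E[1]=1$. For all $x$ of length at most $d$ and all $g\in G$, we have $0\le\tilde E[t_xv_g]\le\tilde E[t_x]$ and $\sum_h\tilde E[t_xv_h]=k\tilde E[t_x]$.
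- **(R2)** $\tilde E[t_xF^2]\ge0$ for all $x$ of length $s+1$ and all $F$ of degree at most $2\ell+1$.
- **(R3)** $\tilde E[F^2]\ge\sum_Sy_{i,S}F(\mathbf 1_S)^2$ for every patient $i$ and all $F$ of degree at most $\ell+1$ in the variables $v_g$, $g\in A_i$.

We maximize

$$\mathrm{val}=\frac2m\sum_{i,S}y_{i,S}-\sum_g\hat f_g\tilde E[v_g].$$

This is a semidefinite program of size $(mn)^{O(d)}$. When $\tilde E[t_x]>0$, define

$$\tilde E_x[F]=\tilde E[t_xF]/\tilde E[t_x],\qquad u^x_g=\tilde E_x[v_g].$$

By (R1), $u^x\in[0,1]^n$ and its entries sum to $k$.

For $u\in[0,1]^n$, let $w(u)$ be the expected weight of a set that contains each $g$ independently with probability $u_g$. Its empirical version is

$$\hat w(u)=\frac1m\sum_i\Big[2-2\prod_{g\in A_i}(1-u_g)-\sum_{g\in A_i}u_g\Big].$$

This function is convex along any line on which one coordinate rises and another falls at the same rate. We may therefore move two fractional coordinates in this way, without decreasing $\hat w$, until one is integral. Repeating this turns $u^x$ into a set of $k$ genes. This is the pipage rounding of Ageev and Sviridenko (2004).

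**Algorithm** $(k,\tau,\varepsilon)$**:**

1. Solve the relaxation. If it is infeasible, return any $k$ genes.
2. For each $x$ of length at most $s$ with $\tilde E[t_x]>0$, apply pipage rounding to $u^x$.
3. Return the resulting set with the largest $\hat w$.

**Theorem 2.** *There is an absolute constant $c_0$ with the following property. Let $\tau\ge1$, $0<\varepsilon<1$, $0<\delta<1/2$, and $\kappa=e^{c_0\tau/\varepsilon}$. Suppose that $\tau(\mu)\le\tau$ and $m\ge(2k)^\kappa\ln(n/\delta)$. Then the algorithm runs in time $(mn)^\kappa$. With probability at least $1-\delta$, it returns a set $\hat M$ of $k$ genes such that*

$$w(\hat M)\ge w(M)-\varepsilon$$

*for every set $M$ of $k$ genes with $w(M)\ge0$.*

For the proof, see Supplemental Material C–F.

### Extension to overlapping sets of genes

**Theorem 3.** *Under the hypotheses of Theorem 2, a list of at most $n^\kappa$ sets can be computed in time $(mn)^\kappa$ such that, with probability at least $1-\delta$, every set $M$ of at most $k$ genes has a listed set $M'$ with*

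$$f(M\triangle M')\le2(1-w(M))+\varepsilon.$$

*The statement becomes false if 2 is replaced by a smaller constant.*

For exact recovery, let $c_M(g)=\Pr[A\cap(M\setminus\{g\})\ne\emptyset\mid g\in A]$. In an $L$-spread population, call $M$ *well separated* if:

- $w(M)\ge1-1/(32L)$;
- $c_M(g)\le1/4$ for all $g\in M$;
- $c_M(g)\ge3/4$ for all $g\notin M$.

Every perfect pathway is well separated.

**Corollary 1.** *Let $\mu$ be $L$-spread. There is $\kappa=e^{O(L\ln(2L))}$ such that, from $m\ge\big((2k)^\kappa+\kappa/\min_gf_g\big)\ln(n/\delta)$ patients, a list of at most $n^\kappa$ sets can be computed in time $(mn)^\kappa$ that, with probability at least $1-\delta$, contains every well-separated set of at most $k$ genes. In particular, $\mu$ has at most $n^\kappa$ perfect pathways.*

For the proofs, see Supplemental Material G.

## Supplemental Material

### A. Proof of Theorem 1

A Label Cover instance consists of a bipartite graph, an alphabet for each vertex, and a map $\sigma_{ij}$ for each edge. The map sends the alphabet of the left vertex $i$ to that of the right vertex $j$. A labeling of the left vertices *weakly agrees* at $j$ if the labels of two distinct neighbors of $j$ are mapped to the same symbol. We use the following result.

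**Theorem** (Manurangsi 2020, Theorem 9 of the arXiv version). *Assume randomized Gap-ETH. Fix an integer $q\ge2$, a number $\zeta>0$, and a function $T$. For biregular instances of size $N$ with $k$ left vertices and right degree $q$, no algorithm with running time $T(k)N^{o(k)}$ distinguishes the following cases.*

- *Yes: for some labeling, all neighbors of each right vertex are mapped to the same symbol.*
- *No: every labeling weakly agrees at less than a fraction $\zeta$ of the right vertices.*

We apply the construction of Feige (1998). The genes are the pairs $(i,a)$ of a left vertex and a label, so $n\le N$. To draw a patient, choose a uniform right vertex $j$, and assign each symbol of its alphabet to an independent uniform neighbor of $j$. Mutate $(i,a)$ if $i$ is a neighbor of $j$ and $\sigma_{ij}(a)$ is assigned to $i$.

By biregularity, every gene has frequency $(q/k)(1/q)=1/k$. The binary entropy satisfies

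$$H(A\cap\{g\})\le f_g\ln(1/f_g)+f_g,\tag{1}$$

so $\tau(\mu)\le1+\ln k$. In the Yes case, the labeling is a perfect pathway.

In the No case, let $M$ be any set of $k$ genes. Let $K_j$ be the number of its genes at neighbors of $j$, so that $\mathbb E_jK_j=q$. Call $j$ *matched* if two genes of $M$ at distinct neighbors of $j$ map to the same symbol. Label each left vertex by a uniform choice among its labels in $M$, or arbitrarily if there are none. This labeling weakly agrees at a matched $j$ with probability at least $K_j^{-2}$. Hence

$$\mathbb E_j\big[\mathbf 1(j\text{ matched})\,K_j^{-2}\big]<\zeta.$$

Given an unmatched $j$, the patient misses $M$ with probability at least $(1-1/q)^{K_j}$. Also $(1-1/q)^K\le e^{-K/q}\le q^2/K^2$ for $K\ge1$. By Jensen's inequality,

$$\Pr[A\cap M=\emptyset]\ge\mathbb E_j(1-1/q)^{K_j}-q^2\zeta\ge(1-1/q)^q-q^2\zeta.$$

Since $f(M)=1$, we get $w(M)\le1-2(1-1/q)^q+2q^2\zeta$. For large $q$ and small $\zeta$, this is a constant strictly below $1-\varepsilon$.

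Run the supposed algorithm with $\tau=1+\ln k$ for its allotted time, and estimate the weight of its output from a constant number of further samples. This distinguishes the two cases in time $T'(k)N^{o(k)}$ for some function $T'$, a contradiction. ∎

### B. Proof of Proposition 1

(a) For $S\subseteq T$, we have $\Pr[A\cap T=S\mid\theta]\le\prod_{g\in S}(Lf_g(\theta))$. Therefore

$$H(A\cap T)\ge H(A\cap T\mid\theta)\ge\sum_{g\in T}\mathbb E\Big[f_g(\theta)\ln\frac1{Lf_g(\theta)}\Big]=\sum_{g\in T}f_g\Big(\ln\frac1{f_g}-\ln L-\mathbb E[\phi_g\ln\phi_g]\Big).$$

Subtract this from the sum of (1) over $g\in T$.

(b) If $S\subseteq A$, then the genes $g\in S$ were picked at distinct steps $j(g)$. By successive conditioning, a given assignment of steps has probability at most $\prod_{g\in S}a_{j(g)g}(\theta)$. The sum over all assignments is at most $\prod_{g\in S}\sum_ja_{jg}(\theta)$. ∎

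### C. An order in which mutations are hard to predict

The next lemma is the only use of the bound on $\tau(\mu)$. Its first step is the greedy argument for submodular functions (Edmonds 1970). A related conclusion, that a thinned spread measure is dominated by a product measure, was conjectured by Talagrand (2010) and proved by Fang and Wang (2026) using an argument of Chen Li. We do not use that result.

**Lemma 1.** *If $\tau(\mu)\le\tau$, then there are a random order $\pi$ of $G$, independent of $A$, and a set $Z\subseteq A$ determined by $(\pi,A)$, such that for every $g$,*

$$\Pr[g\in Z\mid\pi,\ Z\cap\{\text{genes before }g\}]\le Bf_g,\qquad\Pr[g\in A\setminus Z]\le\eta f_g.$$

*Proof.* For a fixed order $\pi$, let $I_g(\pi)$ be the mutual information between $A\cap\{g\}$ and the restriction of $A$ to the genes before $g$. By the chain rule, $\sum_{g\in T}I_g(\pi)=C(T)$ for every initial segment $T$ of $\pi$.

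Given weights $\alpha_g\ge0$, order the genes by decreasing weight. Each set $T_z=\{g:\alpha_g>z\}$ is then an initial segment, so

$$\sum_g\alpha_gI_g(\pi)=\int_0^\infty C(T_z)\,dz\le\tau\int_0^\infty f(T_z)\,dz=\tau\sum_g\alpha_gf_g.$$

By the minimax theorem, some distribution on orders satisfies $\mathbb E_\pi I_g(\pi)\le\tau f_g$ for all $g$ simultaneously.

Let $\rho_g$ be the probability that $g\in A$, given $\pi$ and the restriction of $A$ to the earlier genes. Put $Z=\{g\in A:\rho_g\le Bf_g\}$. Given the same information, $g\in Z$ has probability $\rho_g\mathbf 1(\rho_g\le Bf_g)\le Bf_g$. This information determines the earlier part of $Z$, which proves the first inequality.

For the second, $\mathbb E_\pi I_g(\pi)$ is the expected Kullback–Leibler divergence of Bernoulli$(\rho_g)$ from Bernoulli$(f_g)$. This divergence is nonnegative, and it is at least $\rho_g\ln(\rho_g/f_g)-\rho_g$. When $\rho_g>Bf_g$, it is therefore at least $\rho_g\tau/\eta$. Hence

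$$\Pr[g\in A\setminus Z]=\mathbb E[\rho_g\mathbf 1(\rho_g>Bf_g)]\le\eta f_g.\qquad∎$$

### D. Reading the seeds backward

In this section and the next, fix any positive numbers $p_g$ and any $\tilde E$ satisfying (R1) and (R2).

Since $v_g=t_g/p_g$, repeated use of (R1) gives $0\le\tilde E[t_xv^S]\le\tilde E[t_x]$ whenever $|x|+|S|\le d$. Thus the conditional moments $\tilde E_x[v^S]$ lie in $[0,1]$, and sequences with $\tilde E[t_x]=0$ contribute nothing to any sum below. Since $t_0+\sum_gt_g=1$, the numbers $\tilde E[t_x]$ form a probability distribution on the sequences of any fixed length up to $d$.

Draw seeds $X=(X_0,\dots,X_s)$ with $\Pr[X=x]=\tilde E[t_x]$. By (R1),

$$\Pr[X_j=g\mid\text{the other seeds}]\le p_g\qquad(g\in G).\tag{2}$$

Using independent fair coins, declare each of $X_1,\dots,X_s$ *visible* or *hidden*. Let $V$ be the sequence of visible seeds, and let $\mathcal V$ denote $V$ together with all the coins. Then

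$$\Pr[V=x]=2^{-s}\binom s{|x|}\tilde E[t_x].\tag{3}$$

Let $\xi_g$ and $\xi'_g$ count the visible and hidden seeds equal to $g$, and let $s'$ be the number of hidden seeds. Define $\nu_g$ by

$$p_g\nu_g=\frac2s\,\xi'_g+\Big(1-\frac{2s'}s\Big)\mathbf 1(X_0=g).$$

For every polynomial $F$ of degree at most $2\ell+1$,

$$\mathbb E\big[\tilde E_X[F]\mid\mathcal V\big]=\tilde E_V[F],\qquad\mathbb E\big[\nu_g\tilde E_X[F]\mid\mathcal V\big]=\tilde E_V[v_gF].\tag{4}$$

The first identity follows by summing over the seeds that are not visible. The same summation gives $\mathbb E[\mathbf 1(X_j=g)\tilde E_X[F]\mid\mathcal V]=p_g\tilde E_V[v_gF]$ if $j$ is hidden or $j=0$. The coefficients of these indicators in $p_g\nu_g$ depend only on the coins and sum to 1, which gives the second identity.

Now ask the questions "is seed $j$ visible and equal to $g$?" for $g=n,n-1,\dots,1$ and, within each $g$, for $j=1,\dots,s$. Let $\lambda_{g,j}$ be the probability of the answer yes, given all earlier answers. Put

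$$r_g=\frac2{sp_g}\sum_{j=1}^s\lambda_{g,j}.$$

The value $r_g$ is determined by the answers for genes $h\ge g$, and hence by $\mathcal V$.

**Lemma 2.** *We have $0\le r_g\le2$. Moreover, suppose that each $\beta_g$ is a function of the answers for genes $h>g$, with $|\beta_g|\le\Lambda p_g$. Then*

$$D=\max_h\Big|\sum_{g\ge h}\beta_g(\nu_g-r_g)\Big|\qquad\text{satisfies}\qquad\|D\|_2\le\frac{8\Lambda}{\sqrt s}.$$

*Proof.* If an earlier answer about seed $j$ was yes, then $\lambda_{g,j}=0$. Otherwise, the history is the intersection of an event $O$ about the other seeds and their coins with the event $O'$ that all earlier answers about seed $j$ were no. The event $O'$ holds whenever seed $j$ is hidden, so $\Pr[O'\mid O]\ge1/2$. By (2), the answer yes has probability at most $p_g/2$ given $O$. Thus $\lambda_{g,j}\le p_g$ and $r_g\le2$.

Write $b_g=\beta_g/p_g$, so that $|b_g|\le\Lambda$, and decompose

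$$\beta_g(\nu_g-r_g)=\frac{2b_g}s(\xi'_g-\xi_g)+\frac{2b_g}s\Big(\xi_g-\sum_j\lambda_{g,j}\Big)+b_g\Big(1-\frac{2s'}s\Big)\mathbf 1(X_0=g).$$

For the first term, condition on $X$. Then $b_g$ depends only on the coins of seeds greater than $g$, while $\xi'_g-\xi_g$ is a sum of new independent signs. The partial sums in decreasing order of $g$ form a martingale with final second moment at most $4\Lambda^2/s$.

The second term is a sum of martingale differences, one for each question. The expected number of answers yes is at most $s/2$, so the final second moment is at most $2\Lambda^2/s$.

Every partial sum of the third term is at most $\Lambda|1-2s'/s|$ in absolute value. This bound has $L^2$ norm $\Lambda/\sqrt s$.

Applying Doob's $L^2$ maximal inequality to the two martingales gives

$$\|D\|_2\le(4+2\sqrt2+1)\Lambda/\sqrt s\le8\Lambda/\sqrt s.\qquad∎$$

### E. Rounding preserves coverage

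As in approximate inclusion–exclusion (Linial and Nisan 1990), we represent coverage by a polynomial. Let

$$R(z)=\prod_{j=1}^\ell(1-z/j)^2.$$

Let $P$ be the polynomial of degree $2\ell+1$ with $P(0)=0$ and $P(z+1)-P(z)=R(z)$, and let $Q=1-P$.

We have $R(0)=1$, and $R(z)=\binom{z-1}{\ell}^2\le4^{z-1}$ for integers $z\ge1$. Hence $1\le P(z)\le4^z/3$ for integers $z\ge1$, with $P(z)=1$ for $1\le z\le\ell$. The polynomials $R-Q$ and $P^2-P$ therefore vanish at $0,\dots,\ell$. On the nonnegative integers they are bounded in absolute value by $4^z$ and $16^z$, respectively.

Any polynomial $F$ can be written as $\sum_jc_j\binom zj$, where $c_j=\sum_i(-1)^{j-i}\binom jiF(i)$. We obtain the following bounds on these coefficients.

- For $P$, we have $|c_j|\le5^j$.
- For $R-Q$, we have $|c_j|\le5^j$, and $c_j=0$ for $j\le\ell$.
- For $P^2-P$, we have $|c_j|\le17^j$, and $c_j=0$ for $j\le\ell$.

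Since $j!\ge(j/e)^j$ and $\ell\ge100\Lambda$,

$$\sum_{j>\ell}\frac{(17\Lambda)^j}{j!}\le2^{-\ell}.\tag{5}$$

For a set $Z$, write $Z_g=\mathbf 1(g\in Z)$, $N_g=\sum_{h\le g}Z_hv_h$, and $N_Z=N_n$. The following identities hold for all $v\in\{0,1\}^n$, and hence as reduced polynomials:

$$\binom{N_Z}j=\sum_{S\subseteq Z,\,|S|=j}v^S,\qquad P(N_g)-P(N_{g-1})=Z_gv_gR(N_{g-1}).\tag{6}$$

Each term $v_gR(N_{g-1})$ is the square of a polynomial of degree at most $\ell+1$. Thus $P(N_Z)$ is a sum of such squares in the variables $v_g$, $g\in Z$.

**Lemma 3.** *Let $Z$ be a random set, independent of the seeds and coins. Suppose that, in some fixed order of the genes, $\Pr[g\in Z\mid Z\cap\{\text{genes before }g\}]\le\Lambda p_g$ for all $g$. Then*

$$\Big|\,\mathbb E\,\tilde E[Q(N_Z)]-\mathbb E\prod_{g\in Z}(1-u^V_g)\,\Big|\le2\eta.$$

*Proof.* Neither expectation depends on how the genes are numbered, so take the order to be $1,\dots,n$.

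The hypothesis gives $\Pr[S\subseteq Z]\le\prod_{g\in S}(\Lambda p_g)$. For $j\le d$, the quantity $j!\sum_{|S|=j}\tilde E[\prod_{g\in S}t_g]$ is the probability that $j$ seeds are distinct genes, and so is at most 1. By (6),

$$0\le\mathbb E\,\tilde E\Big[\binom{N_Z}j\Big]\le\frac{\Lambda^j}{j!}\qquad(j\le d).\tag{7}$$

Define

$$\Pi_g=\prod_{h>g}(1-r_hZ_h),\qquad\beta_g=\mathbb E[Z_g\Pi_g\mid Z_1,\dots,Z_{g-1},\ \text{seeds and coins}].$$

Since $0\le r_h\le2$, we have $|\Pi_g|\le1$, and so $|\beta_g|\le\Lambda p_g$. For fixed $Z$, the value $\beta_g$ depends on the seeds and coins only through $r_{g+1},\dots,r_n$. Lemma 2 therefore applies for each fixed $Z$. Averaging over $Z$ gives $\|D\|_2\le8\Lambda/\sqrt s$.

We use two further facts. First, inside an expectation, $Z_g\Pi_g$ may be replaced by $\beta_g$ if the remaining factor depends only on $Z_1,\dots,Z_{g-1}$, the seeds, and the coins. Second, summation by parts shows that every sequence $1=a_1\ge a_2\ge\dots\ge a_{n+1}$ satisfies

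$$\Big|\sum_ga_g\beta_g(\nu_g-r_g)\Big|\le(1+a_1-a_{n+1})\,D.\tag{8}$$

We compare both expectations in the lemma with $\mathbb E\,\Pi_0$.

*The rounded solution.* Write $u=u^V$ and $a_g=\prod_{h<g}(1-u_hZ_h)$. Replacing $r_g$ by $u_g$ one gene at a time gives

$$\Pi_0-\prod_{g\in Z}(1-u_g)=\sum_ga_g(u_g-r_g)Z_g\Pi_g.$$

Take expectations and replace $Z_g\Pi_g$ by $\beta_g$. The product $a_g\beta_g$ is determined by $\mathcal V$ and $Z$, so (4) with $F=1$ lets us replace $u_g-r_g$ by $\nu_g-r_g$. By (8),

$$\Big|\,\mathbb E\,\Pi_0-\mathbb E\prod_{g\in Z}(1-u_g)\,\Big|\le2\|D\|_2.\tag{9}$$

*The relaxed solution.* Let $T_g=\Pi_g\tilde E_V[Q(N_g)]$. Then $T_0=\Pi_0$ and $\mathbb E\,T_n=\mathbb E\,\tilde E[Q(N_Z)]$. By (6),

$$T_{g-1}-T_g=Z_g\Pi_g\,\tilde E_V\big[(v_g-r_g)Q(N_{g-1})\big]+Z_g\Pi_g\,\tilde E_V\big[v_g(R-Q)(N_{g-1})\big].\tag{10}$$

Consider the second terms in (10), and expand $R-Q$ in binomial coefficients. Conditional moments are nonnegative, $|\Pi_g|\le1$, and

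$$\sum_gZ_gv_g\binom{N_{g-1}}j=\binom{N_Z}{j+1}.$$

By (7) and (5), the expected sum of the second terms has absolute value at most

$$\sum_{j>\ell}5^j\frac{\Lambda^{j+1}}{(j+1)!}\le2^{-\ell}.$$

In the first terms, replace $Z_g\Pi_g$ by $\beta_g$ and apply (4). Their expected sum is

$$\mathbb E\sum_ga'_g\beta_g(\nu_g-r_g),\qquad\text{where }a'_g=\tilde E_X[Q(N_{g-1})].$$

We have $a'_1=1$. By (6) and (R2),

$$a'_g-a'_{g+1}=Z_g\tilde E_X[v_gR(N_{g-1})]\ge0.$$

The total decrease is $J=\tilde E_X[P(N_Z)]$. Applying (R2) to $F=P(N_Z)-J$ gives $J^2\le\tilde E_X[P(N_Z)^2]$. Expanding $P^2-P$ and using (7) and (5), we obtain

$$\|J\|_2^2\le\mathbb E\,\tilde E[P(N_Z)^2]\le\mathbb E\,J+2^{-\ell}\le\|J\|_2+1.$$

Thus $\|J\|_2\le2$. By (8) and the Cauchy–Schwarz inequality, the expected sum of the first terms has absolute value at most $\mathbb E[(1+J)D]\le3\|D\|_2$.

Together with (9), the total error is at most

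$$5\|D\|_2+2^{-\ell}\le40\Lambda/\sqrt s+2^{-\ell}\le2\eta.\qquad∎$$

### F. Proof of Theorem 2

For the analysis only, give each patient an independent order from Lemma 1. This yields independent copies $(A_i,Z_i)$ of $(A,Z)$. Put $\gamma=\eta/(5k)^{2\ell+2}$. Call the sample *typical* if both of the following hold.

1. Each of the events $\{g\in A\}$, $\{g\in A\setminus Z\}$, and $\{S\subseteq Z\}$ with $|S|\le2\ell+1$ has observed frequency within $\gamma$ of its probability.
2. For every $M\subseteq G$, the event $\{A\cap M\ne\emptyset\}$ has observed frequency within $\eta(1+|M|/k)$ of its probability.

By Hoeffding's inequality and a union bound, the first condition fails with probability at most $n^{O(\ell)}e^{-2m\gamma^2}$. The second fails with probability at most

$$\sum_M2e^{-2m\eta^2(1+|M|/k)}=2e^{-2m\eta^2}\big(1+e^{-2m\eta^2/k}\big)^n.$$

Thus $O(\ell\gamma^{-2}\ln(n/\delta))$ patients make the sample typical with probability at least $1-\delta$. This number is at most $(2k)^\kappa\ln(n/\delta)$ when $c_0$ is large enough.

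Fix a typical sample. Then

$$f_g\le3p_g\le f_g+2\eta/k.\tag{11}$$

Let $u\in[0,1]^n$ have sum $k$, and draw a set from $u$ by independent choices. Its expected size is $k$. Its expected coverage is therefore estimated within $2\eta$, and its expected total frequency within $k\gamma\le\eta$. Hence

$$|\hat w(u)-w(u)|\le5\eta.\tag{12}$$

**Lemma 4.** *For a typical sample, the following hold.*

*(a) Every set $M$ of $k$ genes with $w(M)\ge0$ gives a feasible solution with $\tilde E[F]=F(\mathbf 1_M)$ and $\mathrm{val}\ge w(M)-6\eta$.*

*(b) Every feasible solution satisfies $\mathrm{val}\le\mathbb E\,w(u^V)+15\eta$.*

*Proof.* (a) Since $w(M)\ge0$, we have $f(M)\le2$. By (11), $\sum_{g\in M}p_g\le1$. Thus all $t_x(\mathbf 1_M)$ are nonnegative, and (R1) and (R2) hold. Setting $y_{i,S}=\mathbf 1(S=A_i\cap M)$ satisfies (R3). By Markov's inequality, at most a fraction $3/\ell$ of the patients have more than $\ell$ mutations in $M$. Hence $\mathrm{val}\ge\hat w(\mathbf 1_M)-6/\ell\ge w(M)-6\eta$, by (12).

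(b) The polynomial $P(N_{Z_i})+\sum_{g\in A_i\setminus Z_i}v_g$ is a sum of squares of the kind allowed in (R3). Its value at $\mathbf 1_S$ is at least 1 for every nonempty $S\subseteq A_i$. Therefore

$$\sum_Sy_{i,S}\le\tilde E[P(N_{Z_i})]+\sum_{g\in A_i\setminus Z_i}\tilde E[v_g].\tag{13}$$

We average (13) over the patients. By (R1), $\sum_{|S|=j}\tilde E[v^S]\le k^j$. By (6) and typicality, the average of the first term differs from $\mathbb E\,\tilde E[P(N_Z)]$ by at most

$$\gamma\sum_{j\le2\ell+1}(5k)^j\le\eta.$$

Here $Z$ is a new copy, independent of the sample. By Lemma 1, (11), and $\sum_gp_g\tilde E[v_g]\le1$, the average of the second term is at most

$$\sum_g(\eta f_g+\gamma)\tilde E[v_g]\le4\eta.$$

By (11), $Bf_g\le\Lambda p_g$, so Lemma 3 applies conditionally on each order $\pi$. Since $Z\subseteq A$,

$$\mathbb E\,\tilde E[P(N_Z)]\le\mathbb E\Big[1-\prod_{g\in A}(1-u^V_g)\Big]+2\eta.$$

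Finally, $\tilde E[v_g]=\mathbb E\,u^V_g$, so $\sum_g\hat f_g\tilde E[v_g]\ge\mathbb E\sum_gf_gu^V_g-\eta$. Combining these bounds gives

$$\mathrm{val}\le\mathbb E\,w(u^V)+2(\eta+4\eta+2\eta)+\eta.\qquad∎$$

Now let $M$ be a set of $k$ genes with $w(M)\ge0$. By Lemma 4, the optimal solution of the relaxation has a sequence $x$ of length at most $s$ with $w(u^x)\ge w(M)-21\eta$. Pipage rounding does not decrease $\hat w$. Two uses of (12) give

$$w(\hat M)\ge w(M)-31\eta\ge w(M)-\varepsilon.$$

The running time is $(mn)^{O(d)}\le(mn)^\kappa$. ∎

### G. Proofs of Theorem 3 and Corollary 1

**Lemma 5.** *For every $u\in[0,1]^n$,*

$$\sum_gf_g\min(u_g,1-u_g)\le2(1-w(u)).$$

*Proof.* Fix $A$, and let $N$ be a sum of independent Bernoulli$(u_g)$ variables over $g\in A$. It suffices to prove

$$\sum_{g\in A}\min(u_g,1-u_g)\le2\,\mathbb E|N-1|=2\,\mathbb EN-2+4\Pr[N=0]$$

and then average over $A$. On each box whose sides are $[0,\frac12]$ or $[\frac12,1]$, both sides are affine in each coordinate. We may therefore assume that every $u_g$ is $0$, $\frac12$, or $1$.

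Suppose that $j$ genes of $A$ have $u_g=\frac12$, so the left side is $j/2$. If some gene of $A$ has $u_g=1$, the right side is at least $j$. Otherwise it is $j-2+2^{2-j}$. This equals $2,1,1,\frac32$ for $j=0,1,2,3$, and it exceeds $j-2\ge j/2$ for $j\ge4$. ∎

*Proof of Theorem 3.* If $w(M)\le0$, then $f(M)\le2-w(M)\le2(1-w(M))$. Listing the empty set handles all such $M$. A sample that is typical for $k$ is also typical for every smaller size. It therefore suffices to treat sets of exactly $k$ genes with positive weight, and then repeat for each size. We may assume that the relaxation is feasible, since otherwise Lemma 4(a) shows that there are no such sets.

A *decoder* $U$ assigns a vector $U^x\in[0,1]^n$ to each sequence $x$ of length at most $s$. For a feasible solution $\omega=(\tilde E,y)$, define

$$\Phi(U,\omega)=\mathbb E\sum_g3p_g\big[u^V_g(1-U^V_g)+(1-u^V_g)U^V_g\big]+2\,\mathrm{val}(\omega).$$

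This is affine in $U$. By (3) and the definition of $u^x$, it is also affine in $\omega$.

Given $\omega$, take $U^x_g=\mathbf 1(u^x_g>\frac12)$. By (11) and Lemma 5, the sum inside the expectation is then at most $2(1-w(u^V))+2\eta$. Lemma 4(b) gives

$$\min_U\Phi(U,\omega)\le2+32\eta\qquad\text{for every feasible }\omega.\tag{14}$$

We next find one decoder that works for all $\omega$. Run projected online gradient descent on $U$. In round $j$, the loss is $\Phi(\cdot,\omega_j)$, where $\omega_j$ maximizes $\Phi(U_j,\cdot)$ and is found by semidefinite programming. For linear losses with gradient norm at most $a$ on a convex set of diameter $b$, the average regret after $K$ rounds is $O(ab/\sqrt K)$ (Zinkevich 2003). Here $a,b\le n^{O(s)}$. After $K=n^{O(s)}$ rounds, we therefore have

$$\frac1K\sum_j\Phi(U_j,\omega_j)\le\min_U\Phi\Big(U,\frac1K\sum_j\omega_j\Big)+\eta\le2+33\eta.$$

The last step uses (14) and the convexity of the feasible set. Let $U$ be the iterate with the smallest value $\Phi(U_j,\omega_j)$. Then $\Phi(U,\omega)\le2+33\eta$ for every feasible $\omega$.

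Output all level sets $\{g:U^x_g>z\}$ with $0\le z<1$. There are at most $n+1$ of them for each $x$, and $n^{O(s)}$ in total.

For a set $M$ of $k$ genes with $w(M)>0$, substitute the solution from Lemma 4(a), for which $u^V=\mathbf 1_M$. Some $x$ then satisfies

$$\sum_{g\in M}f_g(1-U^x_g)+\sum_{g\notin M}f_gU^x_g\le2(1-w(M))+45\eta.$$

The left side is the expected distance from $M$ to the level set of $U^x$ at a uniform threshold $z$. Some listed set therefore meets the required bound.

To see that the factor 2 is optimal, let $n=2k$ and let $A$ be a uniform pair of genes. This population is 1-spread, every gene has frequency $1/k$, and every set of $k$ genes has weight at least $1/2$. With a smaller factor and a small $\varepsilon$, every such set would be within Hamming distance $(\frac12-c)n$ of the list, for a constant $c>0$. A ball of this radius contains at most $2^ne^{-2c^2n}$ sets, whereas $\binom nk\ge2^n/(n+1)$. The list would have exponential size. ∎

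*Proof of Corollary 1.* Apply Theorem 3 to half of the patients, with $\tau=1+\ln L$, $\varepsilon=1/(16L)$, and failure probability $\delta/2$. Every well-separated set $M$ of at most $k$ genes then has a listed $M'$ with $f(M\triangle M')\le1/(8L)$. For each gene $g$,

$$|c_M(g)-c_{M'}(g)|\le\sum_{h\in M\triangle M',\,h\ne g}\Pr[h\in A\mid g\in A]\le Lf(M\triangle M')\le\frac18.$$

Thus $c_{M'}(g)\le3/8$ for $g\in M$, and $c_{M'}(g)\ge5/8$ for $g\notin M$.

Use the remaining patients to estimate $c_{M'}(g)$ for all genes $g$ and all listed sets $M'$. By the Chernoff and Hoeffding bounds, $O(\kappa\ln(n/\delta)/\min_gf_g)$ patients make every error smaller than $1/8$ with probability at least $1-\delta/2$. Replace each $M'$ by the set of genes whose estimate is below $1/2$. The new list contains every such $M$. Enlarging $\kappa$ by a constant factor gives the stated bounds, and taking $k=n$ gives the count of perfect pathways. ∎

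### H. Numerical precision

The proofs above treat the semidefinite programs as solved exactly. Approximate solutions suffice, for the following reason.

We may take $\varepsilon$ to be rational. Constraint (R1) and the bounds on $y$ then define an explicit bounded rational polytope. Working in its affine hull, the ellipsoid method finds, in time polynomial in the program size and $\ln(1/\zeta)$, a point with these properties:

- it satisfies (R1) exactly;
- the quadratic forms in (R2) and (R3) have least eigenvalue at least $-\zeta$;
- its objective value is at least the optimum minus $\zeta$.

The first two properties are preserved under averaging, as required in Section G.

By (R1), all conditional moments still lie in $[0,1]$, so all quantities in Lemma 3 are bounded by $n^{O(d)}$. Sequences $X$ with $\tilde E[t_X]<\sqrt\zeta$ have total probability at most $(n+1)^{s+1}\sqrt\zeta$. For every other sequence, the form $F\mapsto\tilde E_X[F^2]$ has least eigenvalue at least $-\sqrt\zeta$.

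The semidefinite constraints were used only for the monotonicity of $a'_g$, the bound on $J^2$, and inequality (13). The resulting errors are therefore at most $n^{O(d)}\zeta^{1/4}$. This is below $\eta$ for a suitable $\zeta=n^{-O(d)}$. The final errors of $31\eta$ and $45\eta$ leave room for this loss, since $\varepsilon=100\eta$.
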